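# Approximation thresholds for robust network design with given routing templates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scutellà observed that, even when two routing templates are given, the capacity vectors which let them jointly serve a demand polytope may form a nonconvex set. We determine how well a linear cost can be minimized over such sets. For any fixed number $h$ of given templates we obtain the approximation ratio $1+\ln h$. For every sufficiently large fixed $h$ we prove that the ratio $\ln h-5\ln\ln h-O(1)$ is NP-hard, even with one destination and demands in the unit simplex. For two given templates we obtain $4/3+\varepsilon$, and show that any constant ratio below $4/3$ would beat the factor 2 for Vertex Cover. Routing only the extreme points of the polytope is much harder. For fixed $h$, it is NP-hard to approximate within $h-1-\varepsilon$ with $h\ge3$ given templates, and within $k^{1/2-\varepsilon}$ with $h\ge2$ free templates and $k$ origin-destination pairs.

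**Keywords:** robust optimization, routing templates, finite adaptability, hardness of approximation.

## Introduction

Consider a directed network $G=(V,E)$ with $m$ arcs, unit capacity costs $c_e\ge0$, and a set $K$ of $k$ origin-destination pairs. The demand vector ranges over a nonempty polytope $\mathcal D\subseteq\mathbb R_+^K$, described by linear inequalities. All data are rational, and $[h]$ stands for $\{1,\dots,h\}$.

A *routing template* $y$ prescribes a unit flow $y^\kappa$ for each pair $\kappa\in K$. Given templates $y^1,\dots,y^h$, the load that template $i$ puts on arc $e$ under demand $d$ is

$$f^i_e(d)=\sum_{\kappa\in K}d_\kappa\,y^{i\kappa}_e .$$

A capacity vector $x$ *serves* $d$ if $f^i(d)\le x$ for some $i\in[h]$. Problem $(h\text{-}RND)$, introduced by Scutellà [21], asks for $h$ templates and a cheapest $x$ which serves all of $\mathcal D$. The case $h=1$ is optimal oblivious routing, which is a linear program [3].

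In [22], Scutellà singles out the case where the templates are part of the input. It describes an operator who has already configured $h$ routings and must buy capacity for them. We call this problem $(h\text{-}CAP)$:

$$\min\Big\{\sum_{e\in E}c_ex_e:\ x\in X\Big\},\qquad X=\{x\ge0:\ x\text{ serves every }d\in\mathcal D\}.$$

An example in [22] shows that $X$ can be nonconvex for $h=2$, and this is offered as a sign of computational difficulty. The hardness proof of that note concerns a different variant. It is a reduction from Partition in which the templates of all but two pairs are given and only the extreme points of $\mathcal D$ are routed. It gives no approximation bound and does not cover $(h\text{-}CAP)$.

Related routing schemes split $\mathcal D$ by a hyperplane [5], and are compared with general covers in [19]. They are instances of finite adaptability, which is NP-hard for general linear programs with two policies [6]; see [13, 20] for recent complexity results. Approximation bounds for dynamic routing, where every demand has its own template, appear in [1, 2]. We know of no earlier approximation bound for $(h\text{-}CAP)$.

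We prove the following for fixed $h$ and fixed $\varepsilon>0$. Here $H_h=1+\frac12+\dots+\frac1h$, which is less than $1+\ln h$ for $h\ge2$.

* **The threshold of $(h\text{-}CAP)$ is $(1+o(1))\ln h$.** The ratio $H_h+\varepsilon$ is attainable in polynomial time, while for large $h$ the ratio $\ln h-5\ln\ln h-O(1)$ is NP-hard. This is the main result.
* **For $(2\text{-}CAP)$ the ratio $4/3+\varepsilon$ is attainable.** It is optimal provided that Vertex Cover is NP-hard to approximate within every constant below 2. That statement follows from the Unique Games Conjecture [14], and an unconditional proof is announced in the preprint [17].
* **Routing only the extreme points changes the answer.** With given templates the threshold lies between $h-1$ and $h$. With $h\ge2$ free templates the ratio $k^{1/2-\varepsilon}$ is NP-hard, which matches the exponent of the upper bound in [2].

No lower bound is claimed here for free templates on the whole polytope.

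Section 1 contains the lower bounds for $(h\text{-}CAP)$, and Section 2 the matching algorithm. Section 3 treats the extreme points, and Section 4 lists the questions that remain.

## 1. Hardness of $(h\text{-}CAP)$

We begin with two observations. First, for fixed $h$ it is easy to test a capacity vector. Indeed, $x\notin X$ exactly when there are arcs $e_1,\dots,e_h$ and a demand $d\in\mathcal D$ with $f^i_{e_i}(d)>x_{e_i}$ for all $i$. This is decided by $m^h$ linear programs, as in [12]. The difficulty therefore lies in optimizing over $X$.

Second, very simple networks will suffice. An *elementary instance* is specified by a set of *gates* $\rho$ with costs $c_\rho$, and a family of *lists* $\kappa=(\rho_1,\dots,\rho_h)$ of gates, with repetitions allowed. It is built as follows.

* There is one destination $t$. Each gate $\rho$ is a node with an arc $(\rho,t)$ of cost $c_\rho$.
* Each list $\kappa$ gives a pair $(s_\kappa,t)$. Its origin is joined to the gates of the list by arcs of cost zero.
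* Template $i$ routes this pair along the path $(s_\kappa,\rho_i,t)$.
* The polytope is $\mathcal D=\{d\ge0:\sum_\kappa d_\kappa\le1\}$.

The arcs leaving the origins can be given capacity 1 for free, so a solution is just a capacity $x_\rho$ for each gate. Since the extreme points of $\mathcal D$ are $0$ and the unit vectors,

$$x\text{ serves the extreme points of }\mathcal D\iff\text{every list contains a gate with }x_\rho\ge1. \tag{1}$$

**Theorem 1.1** *A polynomial $\alpha$-approximation for elementary instances of $(2\text{-}CAP)$ yields a polynomial $(3\alpha-2)$-approximation for Vertex Cover.*

**Proof:** Take a graph with $n$ vertices and minimum cover size $vc$. By the Nemhauser–Trotter reduction [15], it suffices to approximate Vertex Cover when $vc\ge n/2$.

Create a gate of cost 1 for each vertex, and a gate $o$ of cost 0. Create a list $(u,w)$ for each edge, in an arbitrary order, and lists $(u,o)$ and $(o,u)$ for each vertex.

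Let $x\in X$. The demand with value $1/2$ on both $(u,o)$ and $(o,u)$ puts load $1/2$ on $u$ under either template. Hence $x_u\ge1/2$. By (1), the set $C=\{u:x_u\ge1\}$ of vertices is a cover. Thus $x$ costs at least $(n+|C|)/2$.

Conversely, let $C$ be a cover. Give capacity 1 to $C\cup\{o\}$ and $1/2$ to the other gates. Suppose that a demand overloads $u$ under the first template and $w$ under the second. Then $u,w\notin C\cup\{o\}$. More than half a unit of demand belongs to lists that begin with $u$, and more than half a unit to lists that end with $w$. So $(u,w)$ is a list, which is impossible because every list meets $C\cup\{o\}$.

The optimum is therefore $(n+vc)/2$. An $\alpha$-approximate solution gives a cover with $|C|\le(\alpha-1)n+\alpha\,vc\le(3\alpha-2)\,vc$. ∎

**Corollary 1.1** *$(2\text{-}CAP)$ is NP-hard to approximate within $1.12$. If Vertex Cover is NP-hard to approximate within every constant below $2$ (see [14, 17]), then so is $(2\text{-}CAP)$ within every constant below $4/3$.*

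The first assertion uses the NP-hardness of approximating Vertex Cover within $1.36$ [8].

For larger $h$, a small set of gates meeting every list is no longer enough. A mixture of a few pairs can overload a different gate under each template, so the capacities outside the set must be graded. We now construct suitable grades.

Fix an integer $R\ge4$ and put

$$N=R^2,\qquad M=\lceil 2N^2e^R\rceil,\qquad g=\lceil 2Ne^R\ln(M+1)\rceil,$$

$$v(a)=\frac1R\sum_{j=a}^M\frac1j\qquad(a\in[M]).$$

Exchanging the order of summation shows that $v$ has average $1/R$ on $[M]$. The next lemma covers the unit simplex by $g$ boxes whose average side is about $1/R$. Its role is similar to that of Feige's partition systems for Set Cover [9].

**Lemma 1.1** *There are permutations $\sigma_1,\dots,\sigma_g$ of $[M]$ with the following property. For every $\lambda\in\mathbb R^M_+$ with $\sum_j\lambda_j\le1$, there is an $i\in[g]$ such that*

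$$\lambda_j\le v(\sigma_i(j))+1/N\qquad\text{for all }j\in[M].$$

**Proof:** Round each $\lambda_j$ down to a multiple $\mu_j$ of $1/N$. At most $(M+1)^N$ vectors $\mu$ arise, and each has at most $N$ nonzero entries.

Fix $\mu$ and choose a permutation $\sigma$ uniformly at random. Since $v(a)\ge\frac1R\ln(M/a)$, at least $Me^{-R\mu_j}-1$ elements $a$ satisfy $v(a)\ge\mu_j$. Reveal the values $\sigma(j)$ on the support of $\mu$ one at a time. At each step at most $N-1$ values have been used. Whatever they are, the probability that $v(\sigma(j))\ge\mu_j$ is at least

$$e^{-R\mu_j}-\frac NM\ \ge\ e^{-R\mu_j}\Big(1-\frac1{2N}\Big).$$

So $v(\sigma(j))\ge\mu_j$ holds for all $j$ with probability at least $e^{-R}(1-\frac1{2N})^N\ge e^{-R}/2$.

The probability that $g$ independent permutations all fail on $\mu$ is less than $\exp(-ge^{-R}/2)\le(M+1)^{-N}$. A union bound over $\mu$ completes the proof. ∎

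Fix such permutations. They depend only on $R$, so they are a constant part of the reduction below.

Let $\Omega=\{0\}\cup[M]$, and set $v(0)=1$ and $\sigma_i(0)=0$. A tuple $(a_1,\dots,a_g)\in\Omega^g$ is *regular* if there is a $j\in[M]$, called a *type* of the tuple, such that

$$a_i\in\{\sigma_i(j),0\}\qquad\text{for all }i\in[g].$$

For a finite set $L$ and words $\omega^1,\dots,\omega^g\in\Omega^L$, the *defect* of these words is the set of $l\in L$ for which $(\omega^1_l,\dots,\omega^g_l)$ is not regular. Let $\nu_p$ be the distribution on $\Omega$ that gives probability $p$ to $0$ and $(1-p)/M$ to each other symbol. We also write $\nu_p$ for the product distribution on $\Omega^L$.

We use two known results. In the first, the *$l$-line* through $z\in\Omega^L$ consists of the words that agree with $z$ outside coordinate $l$.

**Junta theorem** (Friedgut; for product spaces see [16, Section 10.3]). *For all $\beta,I,\gamma>0$ there is a $T$, independent of $L$, with the following property. Let $z\in\Omega^L$ have independent, identically distributed coordinates, each symbol having probability at least $\beta$. Suppose that $\chi:\Omega^L\to\{0,1\}$ satisfies*

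$$\sum_{l\in L}\Pr[\chi\text{ is not constant on the $l$-line through }z]\le I. \tag{2}$$

*Then some $\chi':\Omega^L\to\{0,1\}$ depending on at most $T$ coordinates satisfies $\Pr[\chi(z)\ne\chi'(z)]\le\gamma$.*

A Label Cover instance is a biregular bipartite graph with sides $U$ and $W$, together with a map $\pi_{uw}:L\to L'$ for each edge $uw$. A labeling $\psi$ assigns elements of $L$ to $U$ and elements of $L'$ to $W$. It satisfies the edge $uw$ if $\pi_{uw}(\psi(u))=\psi(w)$.

**Label Cover theorem** (PCP theorem and parallel repetition; see [7, Theorem 3.1]). *For every $\eta>0$ there are finite sets $L,L'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\eta$ of them.*

The next lemma varies the bias $p$ until the junta theorem applies, a method due to Dinur and Safra [8] and also used in [14].

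**Lemma 1.2** *There is a $T\ge1$, depending only on $R$, such that every $F\subseteq\Omega^L$ with $\nu_{1/N}(F)\ge1/N$ contains words $\omega^1,\dots,\omega^g$, not necessarily distinct, whose defect has at most $T$ elements.*

**Proof:** Let $\chi(z)=1$ if some $\omega\in F$ has $\omega_l\in\{z_l,0\}$ for all $l$, and $\chi(z)=0$ otherwise. Put $\varphi(p)=\Pr_{z\sim\nu_p}[\chi(z)=1]$. Writing $z^{l\to a}$ for $z$ with coordinate $l$ set to $a$, the product rule gives

$$\varphi'(p)=\sum_{l\in L}\mathbb E_{z\sim\nu_p}\Big[\chi(z^{l\to0})-\frac1M\sum_{a=1}^M\chi(z^{l\to a})\Big].$$

If $\chi(z^{l\to0})=1$, then $\chi$ equals 1 on the whole $l$-line. Hence the bracket is $0$ when $\chi$ is constant on that line, and at most $-1/M$ otherwise. It follows that $\varphi$ is nonincreasing, and that the sum in (2) is at most $-M\varphi'(p)$.

By the mean value theorem, some $p\in[\frac1{2N},\frac1N]$ has $-\varphi'(p)\le2N$. For this $p$ we have $\varphi(p)\ge\varphi(1/N)\ge1/N$, because $\chi=1$ on $F$. Apply the junta theorem to $\nu_p$ with

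$$\beta=\frac1{2NM},\qquad I=2NM,\qquad\gamma=\frac1{4Ng}.$$

We obtain a function $\chi'$ which depends on a set $J$ of at most $T$ coordinates, where $T$ depends only on $R$. Since $\Pr[\chi'=1]\ge\frac1{2N}$, we have $\Pr[\chi=0\mid\chi'=1]\le\frac1{2g}$. Thus some $\zeta\in\Omega^J$ satisfies

$$\Pr[\chi(z)=0\mid z_J=\zeta]\le\frac1{2g}.$$

Draw $z\sim\nu_p$. For $i\in[g]$, let $z^i$ equal $\zeta$ on $J$, and let $z^i_l=\sigma_i(z_l)$ for $l\notin J$. Each $\sigma_i$ preserves $\nu_p$, so $\Pr[\chi(z^i)=0]\le\frac1{2g}$. Hence there is a $z$ with $\chi(z^i)=1$ for all $i$.

Choose $\omega^i\in F$ witnessing $\chi(z^i)=1$. For $l\notin J$ we have $\omega^i_l\in\{\sigma_i(z_l),0\}$ for every $i$. If $z_l\ne0$, this tuple has type $z_l$. If $z_l=0$, it is the zero tuple, which is also regular. So the defect is contained in $J$. ∎

We can now prove the main lower bound. The reduction uses weighted long codes, as in [7]. Splitting each list into blocks, of which at most one may be exceptional, follows an idea of Guruswami and Lee [11]. The additional task here is to serve all mixtures of the pairs, and this is where Lemma 1.1 enters.

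**Theorem 1.2** *Fix $R\ge4$ and $h\ge Ng$. For elementary instances of $(h\text{-}CAP)$ it is NP-hard to distinguish between the following cases:*

*(a) some capacity vector of cost at most $1/R+3/R^2$ serves all of $\mathcal D$;*

*(b) every capacity vector which serves the extreme points of $\mathcal D$ costs at least $1-2/R^2$.*

**Proof:** Repeating a template changes nothing, so assume $h=Ng$, and index the templates by $(b,i)\in[N]\times[g]$. Take $T$ from Lemma 1.2, and take a Label Cover instance with $\eta=1/(N^2T^2)$.

*Construction.* The gates are the pairs $(u,\omega)\in U\times\Omega^L$. Gate $(u,\omega)$ costs $\nu_{1/N}(\omega)/|U|$, so the costs sum to 1.

A *block at $u$* is a sequence $B=((u,\omega^1),\dots,(u,\omega^g))$ of gates. Let $\Delta(B)\subseteq L$ be the defect of its words. For every $w\in W$, consider all sequences $B_1,\dots,B_N$ of blocks at neighbours $u_1,\dots,u_N$ of $w$, with repetitions allowed. Make their concatenation a list whenever

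$$\text{the sets }\pi_{u_bw}(\Delta(B_b)),\quad b\in[N],\quad\text{are pairwise disjoint.} \tag{3}$$

Template $(b,i)$ uses the $i$-th gate of the $b$-th block. Since $R$ and $L$ are fixed, the construction takes polynomial time.

*A labeling $\psi$ that satisfies all edges gives (a).* Call $\omega_{\psi(u)}$ the *symbol* of gate $(u,\omega)$, and give capacity $v(a)+2/N$ to each gate with symbol $a$. The cost is

$$\frac1N+\Big(1-\frac1N\Big)\frac1R+\frac2N\ \le\ \frac1R+\frac3{R^2}.$$

Call a block $B$ at $u$ *bad* if $\psi(u)\in\Delta(B)$. If $B_b$ is bad, then the $b$-th set in (3) contains $\psi(w)$. So each list has at most one bad block.

Now let $d\in\mathcal D$. By averaging, there is a $b\in[N]$ such that the lists whose $b$-th block is bad have total demand at most $1/N$. In every other list, the symbols of the $b$-th block form a regular tuple. Assign to that list one type of this tuple, and let $\lambda_j$ be the total demand of the lists assigned type $j$. Then $\sum_j\lambda_j\le1$. Choose $i$ by Lemma 1.1, and route $d$ with template $(b,i)$.

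A gate with symbol $0$ has capacity at least 1, so it is not overloaded. Any other gate has symbol $\sigma_i(j)$ for exactly one $j\in[M]$. A list of type $j'$ is routed through a gate with symbol $\sigma_i(j')$ or $0$. Therefore our gate receives flow only from lists of type $j$ and from lists whose $b$-th block is bad. Its load is at most

$$\lambda_j+\frac1N\ \le\ v(\sigma_i(j))+\frac2N,$$

which is its capacity. This proves (a).

*If (b) fails, some labeling satisfies a fraction $\eta$ of the edges.* Let $x$ serve the extreme points at cost less than $1-2/N$. Put $F_u=\{\omega:x_{(u,\omega)}<1\}$. The average of $\nu_{1/N}(F_u)$ over $u\in U$ exceeds $2/N$. Call $u$ *heavy* if $\nu_{1/N}(F_u)\ge1/N$. At least a fraction $1/N$ of $U$ is heavy.

For each heavy $u$, Lemma 1.2 gives a block at $u$ whose gates all have capacity below 1, and whose defect $\Delta_u$ has at most $T$ elements. By (1), no list consists entirely of such blocks. In particular $\Delta_u\ne\emptyset$, since otherwise $N$ copies of this block would satisfy (3).

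Let $w\in W$ have a heavy neighbour. For the same reason, no $N$ of the sets $\pi_{uw}(\Delta_u)$, with $u$ a heavy neighbour of $w$, are pairwise disjoint. Let $\Gamma_w$ be the union of a maximal pairwise disjoint subfamily. Then $|\Gamma_w|\le NT$, and $\Gamma_w$ meets every set of the family.

Independently label each heavy $u$ with a uniform element of $\Delta_u$, and each such $w$ with a uniform element of $\Gamma_w$. Label the other vertices arbitrarily. An edge with a heavy endpoint is satisfied with probability at least $1/(NT^2)$. By biregularity, these edges form at least a fraction $1/N$ of all edges. Hence some labeling satisfies at least a fraction $1/(N^2T^2)=\eta$ of the edges. ∎

**Corollary 1.2** *There is an absolute constant $C$ such that, for every sufficiently large fixed $h$, it is NP-hard to approximate $(h\text{-}CAP)$ within $\ln h-5\ln\ln h-C$, even on elementary instances.*

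**Proof:** Since $\ln(M+1)=O(R)$, we have $Ng\le C_0R^5e^R$ for an absolute constant $C_0\ge1$. The choice $R=\lfloor\ln h-5\ln\ln h-\ln C_0\rfloor$ gives $Ng\le h$. The ratio between the two bounds of Theorem 1.2 is $(R^2-2)/(R+3)>R-3$. ∎

## 2. Approximability of $(h\text{-}CAP)$

Put $\tau_2=4/3$, and $\tau_h=H_h$ for $h\ge3$. We show that the requirement that *some* template fits can be replaced by a weighted average over the templates, at the loss of a factor $\tau_h$. The weights will not depend on the demand, so they can be enumerated.

Fix $x\in X$, and let

$$r_i(d)=\max\{\theta\in[0,1]:\ \theta f^i(d)\le x\}$$

be the fraction of $d$ that template $i$ can carry. A *cover* of $S\subseteq[h]$ is a partition of $S$ into nonempty classes $S_1,\dots,S_p$, together with demands $d^1,\dots,d^p\in\mathcal D$. Its *price* is $\sum_j\max_{i\in S_j}r_i(d^j)$.

**Lemma 2.1** *Every cover of $[h]$ has price at least 1.*

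**Proof:** Otherwise there are numbers $\lambda_j>\max_{i\in S_j}r_i(d^j)$ with sum 1. The demand $d=\sum_j\lambda_jd^j$ lies in $\mathcal D$, so $f^i(d)\le x$ for some $i$. Let $S_j$ be the class of $i$. Loads are nonnegative, so $\lambda_jf^i(d^j)\le f^i(d)\le x$. This gives $r_i(d^j)\ge\lambda_j$, a contradiction. ∎

**Lemma 2.2** *There is a probability vector $q\in\mathbb R_+^h$ such that $\sum_iq_ir_i(d)\ge1/\tau_h$ for all $d\in\mathcal D$.*

**Proof:** First let $h=2$, and put $\alpha=\inf_d r_1(d)$. Lemma 2.1, applied to two singleton classes, gives $r_2(d)\ge1-\alpha$ for all $d$. Take $q=(\alpha,1-\alpha)$. For each $d$, one of $r_1(d)$ and $r_2(d)$ equals 1. In either case

$$q_1r_1(d)+q_2r_2(d)\ge1-\alpha+\alpha^2\ge3/4 .$$

Now let $h\ge3$. Let $z$ be a convex combination of vectors $r(d)$, and put $\bar z=\max_iz_i$. We claim that every $S\subseteq[h]$ has a cover of price at most $\bar zH_{|S|}$, where $H_0=0$. We use induction on $s=|S|$, the case $s=0$ being trivial.

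Some $d\in\mathcal D$ satisfies $\sum_{i\in S}r_i(d)\le s\bar z$. Sort these $s$ values as $r_{(1)}\le\dots\le r_{(s)}$. For any $j\in[s]$, we may form one class from the first $j$ indices, attach $d$ to it, and cover the remaining indices by induction. The price is at most $r_{(j)}+\bar zH_{s-j}$. The average of these bounds over $j$ is at most

$$\bar z+\frac{\bar z}{s}\sum_{j=0}^{s-1}H_j=\bar zH_s,$$

because $\sum_{j=0}^{s-1}H_j=sH_s-s$. This proves the claim.

By Lemma 2.1, $\bar z\ge1/H_h$. So the convex hull of the vectors $r(d)$ is disjoint from the open convex set $O=\{z:z_i<1/H_h\text{ for all }i\}$. A separating hyperplane gives $q\ne0$ with $q\cdot r(d)\ge\sup_{z\in O}q\cdot z$ for all $d$. The supremum is finite, so $q\ge0$. After scaling to $\sum_iq_i=1$, it equals $1/H_h$. ∎

Next we replace $\mathcal D$ by a finite set, in the manner of approximate Pareto sets [18]. Let $Q>h$ be an integer, and put $\delta=h/Q$.

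**Lemma 2.3** *By solving $(mQ)^{O(h)}$ linear programs, one can find a set $\mathcal D'\subseteq\mathcal D$ of at most $m^h(Q+1)^h$ demands such that $x/(1-\delta)\in X$ whenever $x\ge0$ serves $\mathcal D'$.*

**Proof:** Compute $\bar f^i_e=\max_{d\in\mathcal D}f^i_e(d)$ for all $i$ and $e$. For each $(e_1,\dots,e_h)\in E^h$ and each $(n_1,\dots,n_h)\in\{0,\dots,Q\}^h$, put into $\mathcal D'$ one solution, if there is any, of

$$d'\in\mathcal D,\qquad f^i_{e_i}(d')\ge n_i\bar f^i_{e_i}/Q\quad(i\in[h]). \tag{4}$$

Suppose that $x/(1-\delta)$ does not serve some $d\in\mathcal D$. Choose arcs $e_i$ with $(1-\delta)f^i_{e_i}(d)>x_{e_i}$. In particular $\bar f^i_{e_i}>0$. Let $d^i\in\mathcal D$ attain $\bar f^i_{e_i}$, and put

$$\hat d=(1-\delta)d+\frac1Q\sum_id^i\in\mathcal D,\qquad n_i=\Big\lfloor Qf^i_{e_i}(\hat d)/\bar f^i_{e_i}\Big\rfloor .$$

Then $\hat d$ solves (4), so $\mathcal D'$ contains a solution $d'$ of the same system. For every $i$,

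$$f^i_{e_i}(d')\ \ge\ f^i_{e_i}(\hat d)-\bar f^i_{e_i}/Q\ \ge\ (1-\delta)f^i_{e_i}(d)\ >\ x_{e_i}.$$

Thus $x$ does not serve $d'$. ∎

**Theorem 2.1** *For fixed $h\ge2$ and $\varepsilon>0$, $(h\text{-}CAP)$ has a polynomial $(\tau_h+\varepsilon)$-approximation.*

**Proof:** Take an integer $Q>h\tau_h$ and compute $\mathcal D'$. For each $q\in\{0,\frac1Q,\dots,1\}^h$ with $\sum_iq_i\le1$, solve the linear program

$$
\begin{aligned}
\min\ &\sum_{e\in E}c_ex_e\\
&\theta_{id}\,f^i_e(d)\le x_e&&i\in[h],\ e\in E,\ d\in\mathcal D'\\
&\sum_{i\in[h]}q_i\theta_{id}\ge1&&d\in\mathcal D'\\
&x,\theta\ge0 .
\end{aligned}\tag{5}
$$

Let $x$ be the cheapest solution found, and return $x/(1-\delta)$. The running time is $(mQ)^{O(h)}$ times a polynomial in the input length.

In a solution of (5), each $d\in\mathcal D'$ has an $i$ with $\theta_{id}\ge1$. So $x$ serves $\mathcal D'$, and the output belongs to $X$ by Lemma 2.3.

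Now apply Lemma 2.2 to an optimal $x^*\in X$, and round the resulting weights down to multiples of $1/Q$. Since $r_i(d)\le1$, the rounded vector $q$ satisfies $\sum_iq_ir_i(d)\ge1/\tau_h-\delta$. Dividing $x^*$ and the numbers $r_i(d)$ by $1/\tau_h-\delta$ gives a solution of (5). The approximation ratio is therefore at most

$$\frac{\tau_h}{(1-\delta)(1-\delta\tau_h)},$$

which is at most $\tau_h+\varepsilon$ for a sufficiently large constant $Q$. ∎

**Corollary 2.1** *If $P\ne NP$, then for large fixed $h$ the infimum of the ratios attainable in polynomial time for $(h\text{-}CAP)$ lies between $\ln h-5\ln\ln h-O(1)$ and $H_h$.*

## 3. Hardness of routing the extreme points

Suppose now, as in the reduction of [22], that the extreme points of $\mathcal D$ are listed in the input and that only they must be served. Lemma 2.1 then fails, since it uses convex combinations. The logarithmic ratio is lost with it.

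**Proposition 3.1** *Fix $h\ge3$ and $\varepsilon\in(0,1)$. With $h$ given templates, the minimum cost of serving the listed extreme points can be approximated within $h$, and is NP-hard to approximate within $h-1-\varepsilon$.*

**Proof:** Solve (5) with $q_i=1/h$ and with the extreme points in place of $\mathcal D'$. Every solution serves these points. Conversely, if $x$ serves them, then $hx$ extends to a solution of (5): for each $d$, set $\theta_{id}=h$ for one template that fits and $\theta_{id}=0$ for the others.

By (1), elementary instances include Vertex Cover in $h$-uniform hypergraphs. That problem is NP-hard to approximate within $h-1-\varepsilon$ [7, Theorem 4.1]. ∎

When the templates are free, the ratio becomes polynomial in $k$. The demands used below, each consisting of all pairs that can reach one gate, come from the lower bound for directed oblivious routing in [4].

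**Theorem 3.1** *Fix $h\ge2$ and $\varepsilon\in(0,1/2)$. If only the listed extreme points of $\mathcal D$ must be served, $(h\text{-}RND)$ is NP-hard to approximate within $k^{1/2-\varepsilon}$, even in acyclic networks with one destination.*

**Proof:** Take a hypergraph with $n$ vertices, none isolated, and $\mu$ edges. It is NP-hard to decide whether it has an $h$-colouring without a monochromatic edge [10]. For $h\ge3$ we may assume that all edges have size 2. For $h=2$ we may assume that they have size 2 or 3.

*Construction.* Let $p$ be the least odd integer with $p^{2\varepsilon}>7h^2n\mu^2$. Create a gate $(u,a)$ for each vertex $u$ and each $a\in\mathbb Z_p$, and join it to $t$ by an arc of cost 1. Each edge of the hypergraph gives $p^2$ origins, indexed by $(a,b)\in\mathbb Z_p^2$ and joined to gates by arcs of cost zero:

* for an edge $\{u,u'\}$, the gates are $(u,a)$ and $(u',b)$;
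* for an edge $\{u,u',u''\}$, they are $(u,a)$, $(u',b)$ and $(u'',-a-b)$.

Thus $k=\mu p^2$. For each gate $\rho$, let $d^\rho$ be 1 on the origins adjacent to $\rho$ and 0 elsewhere. Let $\mathcal D$ be the convex hull of these vectors. Being $0/1$ vectors, they are exactly its extreme points.

*Suppose that a proper colouring exists.* Give each gate the colour of its vertex. Let template $i$ send each origin through a gate whose colour is not $i$. Route $d^\rho$ with the template indexed by the colour of $\rho$. Then $\rho$ receives no flow. Any other gate shares at most one origin with $\rho$ for each edge of the hypergraph, so its load is at most $\mu$. Hence the optimum is at most $np\mu$.

*Suppose that none exists,* and consider any solution. Colour each gate $\rho$ by a template that routes $d^\rho$ within the capacities. Give each vertex a most frequent colour of its $p$ gates. Some edge is then monochromatic, say of colour $i$. We claim that at least $p^2/(7h^2)$ of its origins are adjacent only to gates of colour $i$.

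For an edge of size 2 there are at least $p^2/h^2$ such origins. For an edge of size 3 we have $h=2$, and we must count the solutions of $a_1+a_2+a_3=0$ with $a_j\in A_j$, for three sets $A_j\subseteq\mathbb Z_p$ of density at least $1/2$. In terms of the normalized Fourier coefficients of their indicator functions, the count is

$$p^2\sum_{\xi\in\mathbb Z_p}\hat A_1(\xi)\hat A_2(\xi)\hat A_3(\xi).$$

The term $\xi=0$ of the sum is at least $1/8$. Parseval's identity gives $\sum_{\xi\ne0}|\hat A_j(\xi)|^2\le1/4$. Since $p$ is odd and $|\hat A_1(\xi)|=|\hat A_1(-\xi)|$, we have $|\hat A_1(\xi)|\le1/\sqrt8$ for $\xi\ne0$. By the Cauchy–Schwarz inequality the count is at least

$$p^2\Big(\frac18-\frac1{4\sqrt8}\Big)>\frac{p^2}{28},$$

which proves the claim.

Every gate $\rho$ of colour $i$ satisfies $x_\rho\ge f^i_\rho(d^\rho)=\sum_\kappa y^{i\kappa}_\rho$, where $\rho$ also denotes the arc $(\rho,t)$. Sum this over the gates of colour $i$. Each origin in the claim contributes 1, so the cost is at least $p^2/(7h^2)$.

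The ratio between the two cases is at least

$$\frac{p}{7h^2n\mu}>\mu\,p^{1-2\varepsilon}\ge k^{1/2-\varepsilon},$$

and the construction has polynomial size for fixed $h$ and $\varepsilon$. ∎

**Corollary 3.1** *If $P\ne NP$, the optimal approximation exponent for the problem of Theorem 3.1 is $1/2$.*

**Proof:** In directed networks, optimal oblivious routing costs at most $O(\sqrt k)$ times optimal dynamic routing [2]. Capacities which serve the extreme points support a dynamic routing of all of $\mathcal D$, by taking convex combinations of flows. So optimal oblivious routing is an $O(\sqrt k)$-approximation, and Theorem 3.1 excludes every smaller exponent. ∎

## 4. Conclusions and future research

For a fixed number $h$ of given templates, optimization over the nonconvex capacity set of [22] has approximation threshold $(1+o(1))\ln h$, unless $P=NP$. For $h=2$ the threshold is $4/3$, given the factor-two hardness of Vertex Cover. Both algorithms rely on the obligation to serve convex combinations of demands. Without that obligation the threshold is linear in $h$ for given templates, and has exponent $1/2$ in $k$ for free ones.

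Two questions remain. One is the exact threshold of $(h\text{-}CAP)$ for each $h\ge3$, including whether a term of order $\ln\ln h$ is really present. The other is the approximability of $(h\text{-}CAP)$ when $h$ is part of the input, where the algorithm of Section 2 is no longer polynomial.
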